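\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Computational Price of Reward Ambiguity\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse reinforcement learning (IRL), demonstrations determine a polytope of rewards, and the learner must then act in a new environment without knowing which reward is correct. Minimizing worst-case regret over the polytope is NP-hard, so the polytope is usually replaced by a centroid. This paper determines how well any efficient method can do. With $d$ unknown reward parameters, we give a polynomial-time algorithm whose regret is within a factor $4\sqrt{d+1}$ of the optimum. We prove that no polynomial-time algorithm attains the factor $d^{1/2-\epsilon}$, unless Clique has a randomized fixed-parameter algorithm. A single centroid can lose a factor $d+1$. We also identify two cases in which a centroid cannot be beaten unless $\mathrm{P}=\mathrm{NP}$. For deterministic policies the optimal factor is exactly one plus the Minkowski asymmetry of the polytope, for every polytope. For interval rewards it is exactly $2$, even with stochastic policies.
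\end{abstract}

\section{Introduction}

A main reason to learn a reward from an expert is to use it in an environment where the expert was never observed. Reward ambiguity stands in the way. The rewards that make the expert optimal form a polyhedron \cite{ng,metelli}, and its members recommend different behavior once the dynamics change. The learner has to choose one policy for all of them.

The common response is to select one reward. Maximum entropy IRL does so through a likelihood \cite{ziebart} and Bayesian IRL through a posterior mean \cite{birl}. Baheri \cite{baheri} proposed a Wasserstein centroid of the feasible rewards and argued that ambiguity worsens with dimension. Lazzati and Metelli \cite{lazzati} computed volumetric centroids in closed form. The alternative is to minimize the worst-case regret over all feasible rewards \cite{regan,xu}. This is NP-hard \cite{xu}, and its intractability is one of the stated reasons for using centroids \cite{lazzati}.

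Much less is known about approximation. In robust optimization, the midpoint of a box of costs gives a $2$-approximation \cite{kz}, as does the center of any symmetric set \cite{conde}. For general polytopes the same argument gives a factor linear in $d$. For zero-one problems with interval costs, the optimal randomized solution can be found efficiently whenever the nominal problem can \cite{mastin}. A recent preprint \cite{interval} studies inapproximability for the generic interval-cost problem, for which we claim no priority; our results concern Markov decision processes. In the neighboring field of two-stage robust optimization, there are guarantees in terms of symmetry \cite{bgs} and of the square root of the number of constraints \cite{bg}. For finding a stochastic policy of low regret over a reward polytope, we know of no earlier upper bound sublinear in $d$ and no lower bound that grows with $d$.

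Our main contribution is to settle this question: the best polynomial-time factor has exponent $1/2$ in $d$. The algorithm replaces the centroid with a small committee of rewards, read off from a relaxed second-moment matrix of the polytope. The lower bound builds an environment in which one hidden policy is nearly optimal for every feasible reward, while any comparably good policy reveals a clique. Two further theorems give the exact factors for deterministic policies and for interval rewards.

\section{Preliminaries}

A Markov decision process (MDP) has finitely many states and actions, an initial state, and substochastic transitions. The missing mass is the probability of termination, and every policy is assumed to terminate almost surely. This covers discounted and finite-horizon problems. Policies are stationary and, unless stated otherwise, may be stochastic. The expected state-action visit counts of all policies form a polytope given by the flow equations. Each point of it is realized by an easily computed policy, and history dependence adds no further points \cite{altman}.

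Rewards depend on an unknown parameter $\theta\in\mathbb{R}^d$ through
\begin{equation}
r_\theta(s,a)=r_0(s,a)+\langle\theta,\phi(s,a)\rangle ,
\end{equation}
where $r_0$ and $\phi$ are known. A reward table with $d$ unknown entries is a special case. The expected total reward $V^\pi(\theta)$ is affine in $\theta$, and $V^*(\theta)=\max_\pi V^\pi(\theta)$ is convex. All inputs are rational and listed explicitly.

One theorem uses the \emph{clique hypothesis}: no randomized algorithm decides whether an $n$-vertex graph has a clique of size $t$ in time $f(t)\,n^{O(1)}$, for any computable $f$. This is the randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$, and it follows from the randomized exponential time hypothesis \cite{cygan}.

\section{Problem Formulation}

The ambiguity set $\R\subset\mathbb{R}^d$ is a nonempty bounded polytope given by $m$ linear inequalities. The Bellman inequalities of an optimal expert, together with bounds on the reward, define such a set \cite{ng}. Conversely, every such polytope is the feasible set of an expert. It suffices to use one state per inequality, with two terminating actions whose rewards differ by the slack of that inequality.

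Given $\R$ and a target MDP, define
\begin{equation}
\Reg(\pi)=\max_{\theta\in\R}\,\bigl[V^*(\theta)-V^\pi(\theta)\bigr],\qquad \OPT=\min_\pi\Reg(\pi).
\end{equation}
Thus $\OPT$ is the loss that the ambiguity makes unavoidable. An algorithm has \emph{factor} $\alpha$ if it returns a policy with $\Reg(\pi)\le\alpha\,\OPT$. A randomized algorithm must do so with probability at least $2/3$.

Suppose that $\R$ has more than one point. For each facet let $\ell_i$ be the affine function on the affine hull of $\R$ that vanishes on that facet and has maximum $1$ on $\R$. Put
\begin{equation}\label{eq:kappa}
\frac1{\kappa(\R)}=\max_{c\in\R}\,\min_i\,\ell_i(c).
\end{equation}
A maximizer of this linear program is a \emph{Minkowski center}, and $\kappa(\R)-1$ is the Minkowski asymmetry. It is classical that $2\le\kappa(\R)\le d+1$, with $\kappa=2$ for centrally symmetric sets and $\kappa=d+1$ for a $d$-simplex \cite{belloni}. We have \textbf{two questions:}

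\head{1. Approximation.} What is the smallest factor attainable in polynomial time, as a function of $d$?

\head{2. Representation.} When does a single central reward attain the best factor, and what should replace it otherwise?

\section{Theoretical Results}

Theorems 1 and 2 answer the first question and supply the replacement. Theorems 3 and 4 describe what a single reward can do.\footnote{Complete proofs are given in the supplementary material.}

\head{Theorem 1: A Committee of Rewards Attains the Square Root of the Dimension.}
Given $\R$, one can compute in deterministic polynomial time at most $m$ points $\theta_i\in\R$ with the following property. In every MDP, each policy $\hat\pi$ minimizing $\max_i[V^*(\theta_i)-V^\pi(\theta_i)]$ satisfies
\begin{equation}
\Reg(\hat\pi)\le 4\sqrt{d+1}\;\OPT .
\end{equation}
Such a policy is computable by linear programming.

\head{Implications.}
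The committee depends only on $\R$, so it is computed once and reused in every target environment. The factor does not depend on the horizon, the number of states, or the number of inequalities supplied by the expert.

\head{Theorem 2: The Square Root Cannot Be Improved.}
Assume the clique hypothesis, and let $0<\epsilon<1/2$. No randomized polynomial-time algorithm has factor $d^{1/2-\epsilon}$. This holds for finite-horizon MDPs in which $\theta$ lists the rewards of $d$ terminal states and all other rewards are zero.

\head{Implications.}
Together, the two theorems fix the exponent at $1/2$. They give a precise sense in which dimension makes ambiguity harder to resolve. In the hard instances the demonstrations contain enough information: values lie in $[0,1]$, and one deterministic policy is within about $d^{-1/2}$ of optimal for all feasible rewards. Yet it is intractable to find a policy with regret at most $1/3$.

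\head{Theorem 3: The Exact Price of a Centroid.}
Fix any polytope $\R$ with more than one point, let $\kappa=\kappa(\R)$, and let $0<\epsilon<1$.

\head{1. Guarantee:} In every MDP, each policy that is optimal for a Minkowski center has regret at most $\kappa\,\OPT$.

\head{2. Other centroids:} For every $c\in\R$ there is a one-step MDP, with $\OPT>0$, in which the unique optimal policy for $c$ has regret at least $(\kappa-\epsilon)\OPT$.

\head{3. Deterministic policies:} Given a discounted MDP, it is NP-hard to find a deterministic policy whose regret is within a factor $\kappa-\epsilon$ of the best deterministic policy.

\head{Implications.}
Part 1 is the midpoint argument of \cite{kz,conde}, included for comparison. Part 2 shows that no reward chosen before seeing the target has a better worst-case factor, be it a Wasserstein centroid, a center of mass or a posterior mean. Part 3 shows that seeing the target does not help an efficient algorithm that must return a deterministic policy. Hence $\kappa(\R)$ is the exact approximation threshold for each individual ambiguity set.

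\head{Theorem 4: The Midpoint Is Optimal for Interval Rewards.}
Suppose each entry of the reward table is known only to lie in its own interval. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has factor $2-\epsilon$ for any fixed $\epsilon>0$. This holds at horizon three and with stochastic policies allowed.

\head{Implications.}
A box has $\kappa=2$, so planning with the midpoints has the best possible factor. With deterministic transitions and a finite horizon, the optimal stochastic policy can be computed exactly \cite{mastin}. Random transitions therefore move the threshold from $1$ to $2$.

\section{Discussion}

Our guarantees are relative to $\OPT$. If the demonstrations are uninformative then $\OPT$ is large, and only more data can help. Theorem 2 rests on a hypothesis stronger than $\mathrm{P}\ne\mathrm{NP}$, and its MDPs have many more state-action pairs than unknown parameters, as is usual in feature-based IRL. When $d$ equals the number of state-action pairs, Theorem 1 still applies, but we do not know whether its exponent is optimal. Theorem 1 also uses the explicit list of inequalities. We make no claim for sets given only through an oracle.

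\section{Conclusion}

For polytopes of rewards with $d$ unknown parameters, minimax regret can be approximated within $O(\sqrt d)$, and under the clique hypothesis the exponent is optimal. The Minkowski center is the best single representative. It is also optimal among all efficient methods for interval rewards and for deterministic policies, unless $\mathrm{P}=\mathrm{NP}$. On strongly asymmetric sets, a committee and a stochastic policy improve on it by a factor of order $\sqrt d$.

\newpage
\section{Supplementary Material}

\head{Proof of Theorem 1.}

The case of a single point is trivial. Parametrizing the affine hull can only lower $d$, so assume that $\R$ is full-dimensional, with facet functions $\ell_1,\dots,\ell_m$.

The proof follows the optimal design argument of \cite{kw}, whose use for extrapolation appears in \cite{lsw}. An exact design would require maximizing a convex quadratic over $\R$, which is intractable. We relax the set of moment matrices using products of constraints, as in \cite{sa,mittal}. The new point is Lemma 3: for nonnegative functions, the relaxation loses nothing.

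\head{Lemma 1.} There is a probability vector $\lambda$ with $\sum_i\lambda_i\ell_i\equiv1/\kappa(\R)$. Every affine function that is nonnegative on $\R$ is a nonnegative combination of the $\ell_i$.

\head{Proof.} The first claim is duality for the linear program $\max\{z:\ell_i(c)\ge z\text{ for all }i\}$, whose value is \eqref{eq:kappa}. By Farkas' lemma, a nonnegative affine function is a nonnegative combination of the $\ell_i$ and the constant $1$. The first claim absorbs the constant. \hfill$\square$

\medskip
Put $D=d+1$, $x(\theta)=(1,\theta)$ and $e_0=(1,0,\dots,0)$. Identify an affine function $u$ with the vector satisfying $u(\theta)=u^\top x(\theta)$. Then $e_0$ is the constant function $1$. Define
\begin{equation}
\mathcal K=\{\Sigma\in\mathbb{R}^{D\times D}\text{ symmetric}:\ e_0^\top\Sigma e_0=1,\ \ \ell_i^\top\Sigma\,\ell_j\ge0\text{ for all }i,j\}.
\end{equation}
This polyhedron contains $x(\theta)x(\theta)^\top$ for each $\theta\in\R$.

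\head{Lemma 2.} One can compute in polynomial time a positive definite $\Sigma\in\mathcal K$ with $x(\theta)^\top\Sigma^{-1}x(\theta)\le4D$ for all $\theta\in\R$.

\head{Proof.} Let $B\ge1$ bound the absolute values of the coordinates on $\R$. The functions $Be_0\pm e_k$ are nonnegative on $\R$. By Lemma 1, $(Be_0\pm e_k)^\top\Sigma(Be_0\pm e_l)\ge0$ on $\mathcal K$ for all four sign choices. Adding opposite choices gives $|\Sigma_{kl}|\le B^2$, so $\mathcal K$ is bounded. Let $\Sigma^*$ maximize the determinant over its positive semidefinite members.

Let $\Sigma_0$ be the average of $x(\theta)x(\theta)^\top$ over $D$ affinely independent rational interior points of $\R$. It is positive definite and satisfies the inequalities of $\mathcal K$ strictly. The convex set $\{\Sigma\in\mathcal K:\Sigma\succeq\Sigma_0/(10D)\}$ contains $(1-\frac1{10D})\Sigma^*+\frac1{10D}\Sigma_0$, whose determinant is at least $0.9\det\Sigma^*$. Within the hyperplane $e_0^\top\Sigma e_0=1$, this set contains a ball of radius $2^{-\mathrm{poly}}$ about $\Sigma_0$, and $\log\det$ is concave and $2^{\mathrm{poly}}$-Lipschitz on the set. The ellipsoid method \cite{gls} therefore finds, in polynomial time, a rational member with $\det\Sigma\ge\frac34\det\Sigma^*$. Exact feasibility is obtained by mixing its output with a small multiple of $\Sigma_0$.

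For $\theta\in\R$ and $x=x(\theta)$, the matrix $(1-\frac1D)\Sigma+\frac1Dxx^\top$ is positive definite and lies in $\mathcal K$. Computing its determinant gives
\begin{equation}
\tfrac43\det\Sigma\ \ge\ \Bigl(1-\frac1D\Bigr)^{D-1}\Bigl(1-\frac1D+\frac{x^\top\Sigma^{-1}x}{D}\Bigr)\det\Sigma\ \ge\ \frac{x^\top\Sigma^{-1}x}{3D}\det\Sigma ,
\end{equation}
which is the claim. \hfill$\square$

\medskip
The vector $\Sigma\ell_i$ is nonzero and has a nonnegative inner product with every $\ell_j$. By Lemma 1, its coordinate $w_i=e_0^\top\Sigma\ell_i$ is nonnegative. If $w_i$ were zero, the other coordinates would form a nonzero recession direction of the bounded set $\R$. Hence
\begin{equation}
\Sigma\ell_i=w_i\,x(\theta_i)\qquad\text{with }w_i>0\text{ and }\theta_i\in\R .
\end{equation}
These points $\theta_1,\dots,\theta_m$ are the committee.

\head{Lemma 3.} Every affine function $u$ that is nonnegative on $\R$ satisfies $\max_\R u\le2\sqrt D\,\max_iu(\theta_i)$.

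\head{Proof.} Put $M=\max_iu(\theta_i)\ge0$. For any $v=\sum_i\beta_i\ell_i$ with $\beta_i\ge0$,
\begin{equation}
u^\top\Sigma v=\sum_i\beta_iw_i\,u(\theta_i)\le M\sum_i\beta_iw_i=M\,e_0^\top\Sigma v .
\end{equation}
By Lemma 1 we may take $v=u$ and then $v=e_0$. This gives $u^\top\Sigma u\le M\,u^\top\Sigma e_0\le M^2$. By Cauchy--Schwarz and Lemma 2,
\[
u(\theta)^2\le(u^\top\Sigma u)\,\bigl(x(\theta)^\top\Sigma^{-1}x(\theta)\bigr)\le4DM^2
\]
for every $\theta\in\R$. \hfill$\square$

\head{Proof of Theorem:} Let $\pi^\circ$ attain $\OPT$, and consider the affine function
\begin{equation}
u(\theta)=\OPT+V^{\pi^\circ}(\theta)-V^{\hat\pi}(\theta).
\end{equation}
On $\R$ we have $u\ge V^*-V^{\hat\pi}\ge0$. On the committee, the worst regret of $\hat\pi$ is at most that of $\pi^\circ$, so
\[
u(\theta_i)\le\OPT+V^*(\theta_i)-V^{\hat\pi}(\theta_i)\le2\,\OPT .
\]
Lemma 3 gives $\Reg(\hat\pi)\le\max_\R u\le4\sqrt D\,\OPT$. To find $\hat\pi$, compute each $V^*(\theta_i)$ and minimize the largest of the $m$ linear regrets over the polytope of visit counts. \hfill$\square$

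\bigskip
\head{Proof of Theorem 2.}

We build an MDP in which the agent recites an error-correcting encoding of a clique many times. The state is too small to store a recitation, so it stores short random fingerprints that link each recitation to the next. At a random time the process stops, and a hash of the last recitation selects the terminal state. A reward is a guess of that hash. An agent can defeat the fingerprints, but from the next round on, no fixed guess predicts its hashes. The random stopping time makes it unlikely that the scored round is the one in which the agent first cheats. The use of codes and fingerprints to create gaps from Clique has precedents in \cite{klm,lin}.

\head{Step 1: Isolating a clique.}
Take $t\ge2$ copies $X_1,\dots,X_t$ of the vertex set of an $n$-vertex graph, where $n\ge4$. A \emph{solution} is a pairwise adjacent tuple in $X_1\times\dots\times X_t$. Following \cite{vv}, independently for each class choose $a$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each vertex of the class with probability $2^{-a}$.

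For a fixed set of $k\ge1$ vertices in a class, some $a$ has $\nu=k2^{-a}\in(1/4,1/2]$. With that $a$, exactly one of the $k$ vertices survives with probability at least $\nu(1-\nu)\ge1/8$. Apply this to the classes in order, each time to the vertices that extend the unique surviving prefix to a prefix of a solution. If a solution exists, then exactly one survives with probability at least $(8\lceil\log_2n\rceil+8)^{-t}$. The analysis below assumes that there is a unique solution $x^*$.

\head{Step 2: Codes and fingerprints.}
Let $T=\lceil t/\epsilon\rceil$ and let $p$ be a prime in $(T,2T]$. Embed each class in $Z=\mathbb F_p^\mu$, where $\mu=\lceil\log_pn\rceil$. Thus $|Z|\le pn$.

The set $J$ of \emph{positions} consists of the pairs $(i,i')$ with $1\le i<i'\le t$, followed by the numbers $1,\dots,T$ in increasing order. For an $\mathbb F_p$-vector space $W$, encode $x\in W^t$ by the word with symbol $(x_i,x_{i'})$ at position $(i,i')$ and symbol $\sum_{i=1}^tj^{i-1}x_i$ at position $j\in[T]$. Let $\mathcal C(W)$ be the set of these codewords. By interpolation, any symbols at $t$ numbered positions extend to exactly one codeword. A linear map $W\to W'$, applied entrywise, sends $\mathcal C(W)$ into $\mathcal C(W')$.

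At position $(i,i')$, the \emph{allowed} symbols are the adjacent pairs in $X_i\times X_{i'}$. At a numbered position, all of $Z$ is allowed. The only codeword whose symbols are all allowed is the encoding $w^*$ of $x^*$.

Let $A\ge3$ be the least integer with $A!\ge2A^{\lceil1/\epsilon\rceil}|Z|$, so that $A=O_\epsilon(\log|Z|)$. Put
\begin{equation}
K=A^{\lceil1/\epsilon\rceil},\qquad L=K^T,\qquad\Gamma=(2TK^T)^t,\qquad\delta=3K^{-(1-\epsilon)^2T}.
\end{equation}
Draw a function $h:Z\times[K]\to[K]$ uniformly at random. For $y:[K]\to[K]$, let $\Lambda(y)$ be the set of $z\in Z$ such that $h(z,q)=y(q)$ for at least $A$ values of $q$. A given $z$ lies in $\Lambda(y)$ with probability at most $\binom KAK^{-A}\le1/A!$, independently across $z$. So the probability that some $\Lambda(y)$ has $K$ or more elements is at most $(K|Z|/A!)^K\le1/2$. From now on fix $h$ with
\begin{equation}\label{eq:list}
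|\Lambda(y)|<K\qquad\text{for all }y.
\end{equation}

Let $U$ be the smallest extension field of $\mathbb F_p$ with $|U|\ge\mu|J|\Gamma K^{2T}$. For $\xi\in U$, the \emph{fingerprint} $f_\xi(z)=\sum_{k=1}^\mu z_k\xi^{k-1}$ is an $\mathbb F_p$-linear map from $Z$ to $U$. We apply it entrywise to pairs and to words. For uniform $\xi$, two distinct symbols have equal fingerprints with probability at most $\mu/|U|$.

\head{Step 3: The MDP.}
There are rounds $\rho=1,\dots,L$, each of which visits the positions in order. At position $j$, the agent first chooses an allowed symbol $z^\rho_j$. The environment then draws a uniform $\xi^\rho_j\in U$. If $j$ is numbered, it also draws a uniform $q^\rho_j\in[K]$ and sets $b^\rho_j=h(z^\rho_j,q^\rho_j)$. All draws are independent.

Each round $\rho\ge2$ ends with a test. For every $j\in J$, with $\xi=\xi^{\rho-1}_j$, the test requires
\begin{equation}\label{eq:test}
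f_\xi(z^\rho)\in\mathcal C(U)\qquad\text{and}\qquad f_\xi(z^\rho_j)=f_\xi(z^{\rho-1}_j).
\end{equation}
A failed test terminates the process with reward $0$. After round $\rho=1$, or after a passed test, the process stops with probability $1/(L-\rho+1)$ and otherwise starts the next round. On stopping, it enters the terminal state $(q^\rho,b^\rho)\in[K]^T\times[K]^T$ and receives $\theta(q^\rho,b^\rho)$. Thus $d=K^{2T}$.

A state records the round, the position, and the current round's values of $q$ and $b$. It records the pairs $(\xi_j,f_{\xi_j}(z_j))$ of the current and previous rounds. It also records the fingerprints of the current round's symbols under the previous round's seeds. These $O(|J|^2)$ elements of $U$ suffice to evaluate \eqref{eq:test}, and no symbol of $Z$ is stored. Each of $K$, $L$ and $|U|$ is at most $(\log_2n)^{C}$, with $C$ a computable function of $t$ and $\epsilon$. The same is therefore true of the number of states. Each state has at most $n^2+pn$ actions. Since $(\log_2n)^C=O_C(n)$, the MDP can be written down in time $f(t)\,n^{O(1)}$.

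\head{Step 4: The ambiguity set.}
Let $\R$ consist of the $\theta\ge0$ such that $\sum_b\theta(q,b)=1$ for each $q$ and, for each $j<T$, the marginal $\sum_{b_{j+1},\dots,b_T}\theta(q,b)$ does not depend on $q_{j+1},\dots,q_T$. These are $O(Td)$ linear constraints.

A \emph{guesser} $g$ is a list of functions $g_j:[K]^j\to[K]$ for $j\in[T]$. Let $\theta_g(q,b)$ be the indicator that $b_j=g_j(q_1,\dots,q_j)$ for all $j$. Clearly $\theta_g\in\R$. Conversely, the constraints let us factor any $\theta\in\R$ into conditional probabilities $\prod_jk_j(b_j\mid q_{\le j},b_{<j})$. Sampling one answer in advance for every argument of every $k_j$ produces a random guesser with $\mathbb E\,\theta_g=\theta$. So $\R$ is the convex hull of the $\theta_g$.

Let $\pi^\circ$ be the policy that plays $w^*$ in every round. It passes every test.

\head{Lemma 4.} For every policy $\pi$ and every guesser $g$,
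\begin{equation}
V^\pi(\theta_g)\le\delta+\min\bigl\{V^{\pi^\circ}(\theta_g),\ \Pr\nolimits_\pi[z^1=w^*]\bigr\}.
\end{equation}

\head{Proof.} Let $\pi$ play all $L$ rounds, ignoring tests and stopping. This is well defined because every record described in Step 3 is a state. Independently, draw $\tau$ uniformly from $[L]$. Say that round $\rho$ \emph{matches} if $\theta_g(q^\rho,b^\rho)=1$. Then $V^\pi(\theta_g)=\Pr[E]$, where $E$ is the event that round $\tau$ matches and the tests of rounds $2,\dots,\tau$ pass.

Let $\Lambda$ be the union of the lists $\Lambda(g_j(q_{<j},\cdot))$ over all $j\in[T]$ and all prefixes $q_{<j}$. By \eqref{eq:list}, $|\Lambda|\le\sum_{j\le T}K^j\le2K^T$. A \emph{candidate} is a codeword of $\mathcal C(Z)$ that has a symbol from $\Lambda$ in at least $t$ numbered positions. There are at most $\binom Tt|\Lambda|^t\le\Gamma$ candidates. They depend on $g$ but not on the play. We discard three events.

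\smallskip
\emph{Event $B_1$: round $\tau$ matches, and $z^\tau_j\in\Lambda$ for fewer than $t$ numbered positions $j$.} Put $\eta=A/K\le K^{-(1-\epsilon)}$ and fix a round. Since $z_j$ is chosen before $q_j$, a symbol $z_j\notin\Lambda$ gives $b_j=g_j(q_{\le j})$ with conditional probability at most $\eta$. Successive conditioning yields
\[
\mathbb E\prod_{j=1}^T\mathbf 1[b_j=g_j(q_{\le j})]\;\eta^{-\mathbf 1[z_j\notin\Lambda]}\le1 .
\]
By Markov's inequality and $t\le\epsilon T$, we get $\Pr[B_1]\le\eta^{T-t}\le\delta/3$.

\smallskip
\emph{Event $B_2$: for some candidate $w$, round $\rho$ and position $j$, the symbols $z^\rho_j$ and $w_j$ differ but have the same fingerprint under $\xi^\rho_j$.} This seed is drawn after $z^\rho_j$ is chosen. Hence $\Pr[B_2]\le\Gamma L|J|\mu/|U|\le K^{-T}\le\delta/3$.

\smallskip
\emph{Event $B_3$: $\tau$ is the first round $\rho$ with $z^\rho\ne w^*$.} Since $\tau$ is independent of the play, $\Pr[B_3]\le1/L\le\delta/3$.

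\smallskip
Suppose that $E$ occurs and that none of $B_1,B_2,B_3$ does. As $B_1$ fails, $z^\tau$ agrees with some candidate $w$ in $t$ numbered positions.

We claim that if $2\le\rho\le\tau$ and $z^\rho$ agrees with $w$ in $t$ numbered positions, then $z^{\rho-1}=w$. Fix $j\in J$ and let $\xi=\xi^{\rho-1}_j$. By the first part of \eqref{eq:test}, $f_\xi(z^\rho)$ is a codeword. It agrees with the codeword $f_\xi(w)$ in $t$ numbered positions, so the two are equal. The second part of \eqref{eq:test} now gives $f_\xi(z^{\rho-1}_j)=f_\xi(w_j)$. As $B_2$ fails, $z^{\rho-1}_j=w_j$, which proves the claim.

By backward induction, $z^1=\dots=z^{\tau-1}=w$. If $\tau\ge2$, then $w$ is a codeword consisting of allowed symbols, so $w=w^*$. Whatever the value of $\tau$, no round before $\tau$ differs from $w^*$. As $B_3$ fails, also $z^\tau=w^*$.

Thus, outside a set of probability $\delta$, the event $E$ implies two things. The first is $z^1=w^*$. The second is that $h(w^*_j,q^\tau_j)=g_j(q^\tau_{\le j})$ for all $j\in[T]$. Because $q^\tau$ is uniform, the second event has probability exactly $V^{\pi^\circ}(\theta_g)$. \hfill$\square$

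\head{Proof of Theorem:} Lemma 4 gives $V^*-V^{\pi^\circ}\le\delta$ at every $\theta_g$. By convexity this holds on all of $\R$, so $\OPT\le\delta$. An algorithm with factor $d^{1/2-\epsilon}=K^{(1-2\epsilon)T}$ returns, with probability at least $2/3$, a policy $\pi$ with
\begin{equation}
\Reg(\pi)\le K^{(1-2\epsilon)T}\delta=3K^{-\epsilon^2T}\le3K^{-2\epsilon}\le3A^{-2}\le\tfrac13 .
\end{equation}
The same chain shows that $\delta\le1/3$.

Take the guesser $g_j(q_{\le j})=h(w^*_j,q_j)$. Then $V^{\pi^\circ}(\theta_g)=1$, so $V^\pi(\theta_g)\ge2/3$. By Lemma 4, $\Pr_\pi[z^1=w^*]\ge1/3$. Simulating one round of $\pi$ therefore reveals $x^*$ with probability at least $1/3$.

One trial consists of isolation, drawing $h$, running the algorithm within its time bound, and this simulation. A trial is abandoned if some position has no allowed symbol. Each trial takes time $f(t)\,n^{O(1)}$. If the graph has a $t$-clique, a trial finds one with probability at least $\frac19(8\lceil\log_2n\rceil+8)^{-t}$. We accept only after verifying a clique. Running $(O(\log n))^t$ trials decides Clique with bounded error in time $f'(t)\,n^{O(1)}$, contradicting the hypothesis. \hfill$\square$

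\bigskip
\head{Proof of Theorem 3.}

Work in the affine hull of $\R$, with $m$ facets and with $\lambda$ as in Lemma 1.

\head{Part 1.} Let $c$ be a Minkowski center, so that $\ell_i\le1\le\kappa\,\ell_i(c)$ on $\R$. By Lemma 1, every affine $u$ that is nonnegative on $\R$ has $\max_\R u\le\kappa\,u(c)$. Let $\pi$ be optimal for $c$, let $\pi^\circ$ attain $\OPT$, and put $u=\OPT+V^{\pi^\circ}-V^\pi$. Then $u\ge V^*-V^\pi\ge0$ on $\R$, and $u(c)\le\OPT$. Hence $\Reg(\pi)\le\kappa\,\OPT$.

\medskip
For the other two parts, fix a small rational $p>0$. An \emph{exit} is a state with $m$ terminating actions, the $i$th of which pays $1-\ell_i(\theta)\in[0,1]$. Mixing them according to $\lambda$ pays $1-1/\kappa$ for every $\theta$. Let $v_i$ be a vertex of $\R$ with $\ell_i(v_i)=1$. At $v_i$, action $i$ pays $0$. Some other action pays $1$ there, because $v_i$ lies on a facet.

\head{Part 2.} Take a single exit, choose an action $i$ that is best at $c$, and add $p$ to its reward. The unique optimal policy for $c$ now plays $i$, and its regret at $v_i$ is at least $1-p$. The mixture $\lambda$ shows that $\OPT\le1/\kappa+p$. Also $\OPT>0$, since every action is suboptimal somewhere in $\R$. Taking $p$ small proves the claim.

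\head{Part 3.} Given a directed graph with distinct vertices $x_1,y_1,x_2,y_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ \cite{fhw}. We chain copies of this problem, in the spirit of hardness proofs for confluent flows \cite{sv}.

Choose $N$ with $(1-p)^N\le p$, and take $N$ copies of the graph. The entry state of each copy moves to its $x_1$ with probability $p$ and to its $x_2$ otherwise. At a vertex other than $y_1$ and $y_2$, the agent may stay or follow an outgoing arc. Each $y_1$ is an exit. Each $y_2$ leads to the next entry state, except that the last one leads to a final exit. The initial state is an exit with one extra action, which leads to the first entry state. Only exits pay rewards. The discount factor is $1-p/S$, where $S$ is the number of states. Note that $V^*\le1$ on $\R$ and that $V^*(v_i)=1$ for all $i$.

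Suppose that disjoint paths exist, and follow them in every copy. Before discounting, this spreads the unit mass over $N+1$ exits, each of which receives at most $p$. Lay these masses out as consecutive intervals of $[0,1]$, and also partition $[0,1]$ into cells of lengths $\lambda_i$. At each exit, play the action whose cell contains the left endpoint of that exit's interval. Action $i$ then receives mass at least $\lambda_i-p$. No state is visited twice, so discounting loses at most $p$. This deterministic policy has regret at most $1/\kappa+(m+1)p$.

Suppose instead that disjoint paths do not exist, and fix a deterministic policy. Call a copy \emph{passing} if the policy's walk from $x_2$ reaches $y_2$. In a passing copy, the walk from $x_1$ cannot reach $y_1$. Indeed, two walks that meet coincide afterwards, so walks with different ends would be disjoint paths. Hence no mass exits in a passing copy. In the first copy that is not passing, if there is one, the walk from $x_2$ reaches $y_1$ or cycles. Mass at most $p$ continues beyond that copy. In all cases, the exits other than a single one receive total mass at most $p$. If the policy plays $i$ at that one exit, its value at $v_i$ is at most $p$. Its regret is therefore at least $1-p$.

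Choose $p$ with $(\kappa-\epsilon)(1/\kappa+(m+1)p)<1-p$. The regret of a given policy can be computed in polynomial time from the vertices of the fixed polytope $\R$. An algorithm with factor $\kappa-\epsilon$ would therefore decide the disjoint paths problem. \hfill$\square$

\bigskip
\head{Proof of Theorem 4.}

Assume that an algorithm with factor $2-\epsilon$ exists. Fix a power of two $L>2/\epsilon$.

\head{Lemma 5.} Given CNF formulas $\psi_1,\dots,\psi_L$, one can choose an index in polynomial time so that, if exactly one formula is satisfiable, the chosen formula is unsatisfiable.

\head{Proof.} We may assume that $\psi_i$ has $m_i\ge1$ clauses, all nonempty, over $n$ common variables. Let $\theta=(y,v)\in[-1,1]^L\times[-1,1]^n$. A literal $l$ on the $k$th variable has value $l(v)=v_k$ if it is positive and $l(v)=-v_k$ if it is negative. Let $H_1,\dots,H_L$ be the rows of a Hadamard matrix, and put $h_i=\langle H_i,y\rangle/L$. Then $|h_i|\le1$. Also $|h_i-h_j|\le1$, because distinct rows differ in exactly half of their entries. Put $M=4L+2$.

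We first describe an MDP with affine payoffs. The initial state has two actions for each $i$. \emph{Hedge $i$} pays $h_i$. \emph{Bet $i$} moves to a uniformly random clause of $\psi_i$. There the agent picks a literal $l$ of the clause and is paid
\begin{equation}
2-M\bigl[\,1-h_i+m_i\,(1-l(v))\,\bigr].
\end{equation}
Bet $i$ is always worth at most $2-M(1-h_i)\le1+h_i\le2$. If $\psi_i$ is unsatisfiable, then for every $v$ some clause has no literal of positive value. In that case bet $i$ is worth at most $2-M$.

Next we convert to interval rewards. Let $d=L+n$, and let $B$ bound the absolute values of the coefficients of $\theta$ in all payoffs. Add $d$ terminal states, the $k$th with reward $\theta_k\in[-1,1]$. An action that paid $a_0+\langle a,\theta\rangle$ now pays the known amount $a_0/(2Bd)$. It moves to terminal state $k$ with probability $(B+a_k)/(2Bd)$ and terminates with the remaining probability. The value of every policy becomes $(V^\pi(\theta)+B\sum_k\theta_k)/(2Bd)$, so all regrets are scaled by one common factor. The horizon is three. We run the algorithm on this MDP and analyze its output in the original scale.

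Suppose that only $\psi_i$ is satisfiable. Hedge $i$ loses at most $1$ against any hedge, at most $1$ against bet $i$, and at most $3-M<0$ against any other bet. So $\OPT\le1$, and the returned policy has regret at most $2-\epsilon$. Let $p_j$ be its probability of playing hedge $j$, and let $w$ be its total probability of betting.

At $\theta=0$, hedges are worth $0$ and bets at most $2-M$. Hence $w(M-2)\le2$, that is, $w\le1/(2L)$. Now take $y=H_i$ and let $v\in\{-1,1\}^n$ satisfy $\psi_i$. Then $V^*=2$, and the policy is worth at most $p_i+2w$ because the rows are orthogonal. It follows that $p_i\ge\epsilon-1/L>1/L$. An index minimizing $p_j$ has $p_j\le1/L$, so it differs from $i$. Choose that index. \hfill$\square$

\head{Proof of Theorem:} We decide satisfiability by self-reduction with pruning, as is done for promise problems in \cite{esy}. Maintain a list of formulas, starting with the input formula. For each variable in turn, replace every formula by the two formulas obtained by adding a unit clause that fixes this variable. While the list has at least $L$ members, apply Lemma 5 to any $L$ of them and delete the chosen one.

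A deletion never removes the last satisfiable member. If exactly one of the $L$ formulas is satisfiable, the lemma keeps it, and if two or more are, one of them remains. The list never exceeds $2L$ members. At the end all variables are fixed, and each member can be checked directly. Thus $\mathrm{P}=\mathrm{NP}$. \hfill$\square$

\end{document}
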